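# MONOMIAL COVERS AND THE BLACK-BOX COMPLEXITY OF REVERSED GEOMETRIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION

A reversed geometric program asks for the infimum of a posynomial when some posynomials must be at most one and others at least one. Without constraints of the second, "reversed" kind, it is a prototype program, which is convex in the logarithms of the variables. With them, it is as general as a signomial program [7]. Gochet and Smeers [11] solve it by branch and bound, replacing each reversed constraint by one monomial inequality in every subprogram. They measure accuracy by the factor \(\lambda\) by which a reversed constraint may be violated. They prove convergence for bounded variables, and close by suggesting that other subdivisions, especially non-overlapping ones, would be useful.

We determine, up to a polynomial factor for each reversed constraint, how many subprograms the best subdivision needs in the worst case. For a tolerance \(\lambda>1\), define \(\rho=\rho(\lambda)>1\) by

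\[
\lambda=\frac{\rho}{\rho-1}\,e^{-1/\rho}. \tag{1}
\]

The results are as follows.

- **One constraint.** For all \(n\ge2\) and \(\lambda>1\), the least number of monomial inequalities that cover \(u_1+\dots+u_n\ge1\) with tolerance \(\lambda\) lies between \(\rho^{n-1}/19\) and \(O(n^7)\rho^{n-1}\). The constants are absolute, the cells do not overlap, and no bounds on the variables are needed (Theorem 2).
- **Branching.** For any fixed finite sequence of tolerances, one nested subdivision attains all these counts at once, up to a factor polynomial in \(n\) (Theorem 3).
- **Algorithms.** Let there be \(r\) reversed constraints with \(n_1,\dots,n_r\) terms, and put \(d=\sum_k(n_k-1)\). Then tolerance \(\lambda\) is reached with probability at least \(2/3\) by solving \(\rho^d\prod_kO(n_k^5)\) prototype programs with explicit random exponents. It is reached with certainty by solving \(\rho^d\prod_k O(n_k^7)\) programs (Theorem 4).
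- **Lower bound.** A method that learns about the prototype constraints only by solving convex subprograms needs at least \(\rho^d/(3\cdot19^r)\) of them in the worst case. This holds even for adaptive methods that may fail with probability \(1/3\) (Theorem 5).

Branch and bound for such programs draws on Falk and Soland [10]; see also Passy [14] and Maranas and Floudas [13]. In fixed dimension \(d\), counts of order \(\varepsilon^{-d/2}\) for a small error \(\varepsilon\) are familiar from Dudley [5] and Vavasis [20]. They do not identify the growth with the number of terms at a given tolerance, and we know of no earlier determination of it. Tang [19] studies the related problem of covering a simplex in relative entropy, with the two arguments in the opposite order. Esmer et al. [9] find optimal exponential rates for approximating subset problems.

Several of our tools are borrowed. The monomials are the condensations of Duffin [6] and Avriel and Williams [1]. The sums \(S_K\) below are Shtarkov's [17]; their generating function and the law \(q\) are used in data compression [18], [21]. The link between skewed stable laws and entropy is used by Clifford and Cosma [3]. Hiding a point outside a convex body is a standard device for oracle bounds [2], and Theorem 3 is modelled on successive refinement of codes [8].

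## II. THE REVERSED PROGRAM AND ITS SUBPROGRAMS

Let \(C\) be a set of positive vectors \(t\) defined by prototype constraints, and let \(g_0,\dots,g_r\) be posynomials. For \(k\ge1\), let \(u^k(t)\) be the vector of the \(n_k\ge2\) terms of \(g_k\).

**Program (R):** Find \(\inf g_0(t)\) subject to \(t\in C\) and \(g_k(t)\ge1\), \(k=1,\dots,r\).

**Program (R\(_\lambda\)):** The same, with \(g_k(t)\ge1/\lambda\).

Their values are \(v(R)\) and \(v(R_\lambda)\), with \(+\infty\) for an infeasible program. To *reach tolerance* \(\lambda\) is to find a **\(\lambda\)-bound**, meaning a value \(v\) such that

\[
v(R_\lambda)\le v\le v(R).
\]

Let \(\Delta=\{w\in\mathbb R^n: w\ge0,\ \sum w_i=1\}\). For \(w\in\Delta\) and \(u\ge0\), put

\[
m_w(u)=\prod_{i:\,w_i>0}(u_i/w_i)^{w_i}.
\]

This monomial is homogeneous of degree one, and \(m_w(u)\le\sum u_i\) by the inequality of the means. For \(p\in\Delta\), the number \(-\ln m_w(p)\) is the relative entropy \(D(w\|p)=\sum w_i\ln(w_i/p_i)\).

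**Program P\(_\lambda(w^1,\dots,w^r)\):** Find \(\inf g_0(t)\) subject to \(t\in C\) and \(m_{w^k}(u^k(t))\ge1/\lambda\), \(k=1,\dots,r\).

This is a prototype program, and its feasible points are feasible for (R\(_\lambda\)).

A finite set \(W\subset\Delta\) is a **\(\lambda\)-cover** if every positive \(p\in\Delta\) satisfies \(m_w(p)\ge1/\lambda\) for some \(w\in W\). For positive \(u\) we then have

\[
\Big\{\sum u_i\ge1\Big\}\subseteq\bigcup_{w\in W}\{m_w(u)\ge1/\lambda\}\subseteq\Big\{\sum u_i\ge1/\lambda\Big\}.
\]

We write \(M(n,\lambda)\) for the least size of a \(\lambda\)-cover.

Throughout, \(\varepsilon=\ln\lambda\), and primes or subscripts on \(\lambda,\varepsilon,\rho\) correspond. Equation (1) says that \(\varepsilon=\sum_{j\ge2}\rho^{-j}/j\). Thus both \(\varepsilon\) and \(\varepsilon\rho^2\) decrease as \(\rho\) increases, and

\[
\varepsilon'\le\varepsilon\quad\text{implies}\quad\rho\le\rho'\le\rho\sqrt{\varepsilon/\varepsilon'}. \tag{2}
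\]

## III. COVERING A REVERSED CONSTRAINT

Fix \(n\ge2\) and \(\lambda>1\). Put \(a_j=j^je^{-j}/j!\), with \(0^0=1\). Stirling's inequalities give \(a_j\le(j+1)^{-1/2}\) for \(j\ge0\), and \(a_j\ge1/(e\sqrt j)\) for \(j\ge1\).

We use the classical tree function identity [4]

\[
\sum_{j\ge0}\frac{j^j}{j!}z^j=\frac1{1-\tau},\qquad z=\tau e^{-\tau},\quad0\le\tau<1.
\]

Take \(\tau=1-1/\rho\), so that \(z=1/(e\lambda)\) by (1). It follows that

\[
q(j)=a_j\lambda^{-j}/\rho,\qquad j=0,1,2,\dots
\]

is a probability law. Applying \(z\,\frac{d}{dz}=\frac{\tau}{1-\tau}\frac{d}{d\tau}\) once and twice to \(-\ln(1-\tau)\) shows that its mean is \(\tau\rho^2\) and its variance is \(\tau(1+\tau)\rho^4\).

For a vector \(c\) of \(n\) nonnegative integers with sum \(|c|=K\), define

\[
s(c)=\frac{K!}{K^K}\prod_i\frac{c_i^{c_i}}{c_i!},\qquad S_K=\sum_{|c|=K}s(c),\qquad\Lambda(\lambda)=\max_{K\ge0}S_K\lambda^{-K}.
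\]

Each \(s(c)\) is a multinomial probability, so \(S_K\le(K+1)^n\) and the maximum exists. If the coordinates of \(c\) are drawn independently from \(q\), the probability of \(c\) is

\[
Q(c)=\rho^{-n}a_K\,s(c)\,\lambda^{-K}. \tag{3}
\]

The first two lemmas lead to the lower bounds.

**Lemma 1:** \(\Lambda(\lambda)\ge\rho^{n-1}/19\).

**Proof:** Under \(Q\), the sum \(K\) has mean \(\mu=n\tau\rho^2\) and variance \(\sigma^2\le2\rho^2\mu\). Chebyshev's inequality and (3) give

\[
\frac34\le\rho^{-n}\Lambda(\lambda)\sum_{K\ge0,\ |K-\mu|\le2\sigma}(K+1)^{-1/2}.
\]

The last sum is at most the integral of \(x^{-1/2}\) from \(\max(0,\mu-2\sigma)\) to \(\mu+2\sigma+1\). This integral is at most

\[
\frac{2(4\sigma+1)}{\sqrt{\mu+1}}\le8\sqrt2\,\rho+2\le14\rho.
\]

Hence \(\Lambda(\lambda)\ge\frac3{56}\rho^{n-1}\). Q.E.D.

**Lemma 2:** For every integer \(K\ge0\) there is a probability law \(\pi_K\) on the positive points of \(\Delta\) such that

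\[
\int m_w(p)^K\,d\pi_K(p)=1/S_K\qquad\text{for every }w\in\Delta.
\]

**Proof:** There is a real random variable \(Z\) with \(\mathrm E\,e^{-xZ}=e^{x\ln x}\) for all \(x>0\). It is the totally skewed stable variable of index 1 and scale \(\pi/2\) [16, Proposition 1.2.12].

Let \(X_1,\dots,X_n\) be independent copies of \(e^{-Z}\), so that \(\mathrm E X_i^x=x^x\) for \(x\ge0\). Write \(|X|=\sum X_i\). By the multinomial theorem and independence,

\[
\mathrm E|X|^K=K^KS_K,\qquad \mathrm E\,m_w(X)^K=\prod_{w_i>0}\frac{(Kw_i)^{Kw_i}}{w_i^{Kw_i}}=K^K.
\]

Let \(\pi_K\) be the law of \(X/|X|\) after reweighting by the density \(|X|^K/(K^KS_K)\). The claim follows from the homogeneity of \(m_w\). Q.E.D.

For the upper bounds, fix \(p\in\Delta\) and draw indices \(\xi_1,\xi_2,\dots\) independently from \(p\). Let \(c(K)\) count the occurrences of each index among the first \(K\) draws. For a possible count vector \(c\) with \(|c|=K\ge1\), put

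\[
F(c)=\exp\big(K\,D(c/K\,\|\,p)-K\varepsilon\big).
\]

Write \(F_K=F(c(K))\) and \(F_0=1\). The definitions give

\[
m_{c/K}(p)\ge1/\lambda\iff F(c)\le1,\qquad\quad s(c)\lambda^{-K}=F(c)\Pr[c(K)=c]. \tag{4}
\]

Since the empirical frequencies maximize the likelihood,

\[
F_K=\lambda^{-K}\max_{w\in\Delta}\prod_{j\le K}\frac{w_{\xi_j}}{p_{\xi_j}}. \tag{5}
\]

The next lemma shows that \(F_K\) is likely to be caught not far below one.

**Lemma 3:** Let \(b\ge\max(n,\lambda)\), and put

\[
\ell=\Big\lceil\frac1{b\varepsilon}\Big\rceil,\qquad J=\Big\lceil\frac{2b}{\varepsilon\ell}\Big\rceil+1,\qquad A=\frac{48e^6b^4}{n}.
\]

For \(h=1,\dots,\ell\), let \(T_h=\{h,h+\ell,\dots,h+(J-1)\ell\}\). Then \(J\le4b^2\) and \(J\ell\le4b/\varepsilon\). For each \(h\), with probability at least \(1-3n/(4b)\), some \(K\in T_h\) satisfies \(1/A\le F_K\le1\).

**Proof:** We have \(\max(1/b,\varepsilon)\le\varepsilon\ell\le1/b+\varepsilon\le b\). Hence \(J\le4b/(\varepsilon\ell)\), which gives the two stated bounds and also

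\[
J(1+2b\varepsilon)\le12b^2. \tag{6}
\]

Let \(K_1<\dots<K_J\) be the elements of \(T_h\), and let \(K_0=0\). All sums over \(i\) below run over the support of \(p\).

*The process reaches one.* The inequality \(D(w\|p)\le\sum(w_i-p_i)^2/p_i\) and the binomial variances give \(\mathrm E[K\,D(c(K)/K\,\|\,p)]\le n-1\). Since \(K_J\varepsilon\ge2b\), Markov's inequality yields

\[
\Pr[F_{K_J}>1]\le n/(2b). \tag{7}
\]

*It does not fall far in one step.* We claim that, for \(1\le j\le J\), whenever \(F_{K_{j-1}}\ge1\),

\[
\mathrm E\big[1/F_{K_j}\,\big|\,\xi_1,\dots,\xi_{K_{j-1}}\big]\le e^6b(1+2b\varepsilon). \tag{8}
\]

For \(j=1\), taking \(w=p\) in (5) gives \(1/F_{K_1}\le\lambda^\ell\le eb\).

For \(j>1\), write \(K=K_{j-1}\), \(\hat p=c(K)/K\) and \(D=D(\hat p\|p)\ge\varepsilon\). Put

\[
\theta=(1-1/b)\,\varepsilon/D,\qquad w=(1-\theta)p+\theta\hat p.
\]

Concavity of the logarithm gives \(\sum\hat p_i\ln(w_i/p_i)\ge\theta D=(1-1/b)\varepsilon\). Using this \(w\) in (5), we obtain

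\[
1/F_{K+\ell}\le e^{K\varepsilon/b}\,\lambda^\ell\prod_{l=K+1}^{K+\ell}\frac{p_{\xi_l}}{w_{\xi_l}}. \tag{9}
\]

Now \(w_i\ge p_i/b\) and \(w_i\ge\theta\hat p_i\), so \(w_i\ge(\theta/b)\max(p_i,\hat p_i)\). Taylor's formula gives \(x\ln(x/y)-x+y\ge(x-y)^2/(2\max(x,y))\). Each factor in the product in (9) therefore has conditional mean

\[
\sum\frac{p_i^2}{w_i}=1+\theta^2\sum\frac{(\hat p_i-p_i)^2}{w_i}\le1+2b\theta D\le1+2b\varepsilon.
\]

These factors are conditionally independent. Moreover \(K\le2b/\varepsilon+\ell\), so \(K\varepsilon/b\le3\). Finally, \(\lambda^\ell\le eb\) and \((1+2b\varepsilon)^{\ell-1}\le e^2\). This proves (8).

Consider the first \(j\in\{1,\dots,J\}\) with \(F_{K_j}\le1\). For this \(j\) we have \(F_{K_{j-1}}\ge1\). By (8), Markov's inequality and (6), the probability that such a \(j\) exists and has \(F_{K_j}<1/A\) is at most \(12e^6b^3/A=n/(4b)\). Adding (7) completes the proof. Q.E.D.

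We can now describe how to choose the exponents of a monomial.

**Sampling rule:** If \(\lambda\le n\), draw \(c_1,\dots,c_n\) independently from \(q\) and take \(w=c/|c|\), or any unit vector if \(c=0\). If \(\lambda>n\), take a uniformly random unit vector.

**Theorem 1:** For every \(p\in\Delta\), the sampling rule gives

\[
\Pr[m_w(p)\ge1/\lambda]\ge\frac1{10^6\,n^5\rho^{n-1}}.
\]

For \(\lambda\le n\), this remains true if only draws with \(1\le|c|\le4n/\varepsilon\) are counted.

**Proof:** If \(\lambda>n\), the unit vector of a largest coordinate of \(p\) succeeds, so the probability is at least \(1/n\).

Otherwise apply Lemma 3 with \(b=n\). By (3) and (4), the probability is at least

\[
\rho^{-n}\sum_{K=1}^{J\ell}a_K\,\mathrm E\big[F_K\,\mathbf 1\{F_K\le1\}\big].
\]

The \(\ell\) sets \(T_h\) partition the range of summation. On each of them the expectations add up to at least \(1/(4A)\). Since \(a_K\ge1/(e\sqrt{J\ell})\) and \(J\le4n^2\), the probability is at least

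\[
\frac{\rho^{-n}\sqrt\ell}{384\,e^7n^4}.
\]

We have \(\sqrt\ell\ge\rho/(2\sqrt n)\). This is clear for \(\rho\le2\). For \(\rho>2\), the series for \(\varepsilon\) gives \(\varepsilon\le\rho^{-2}\), so \(\ell\ge\rho^2/n\). As \(768e^7<10^6\), the result follows. Q.E.D.

To serve all points at once, we round them to a finite grid.

**Lemma 4:** Let \(\lambda\le n\). There is a set \(G\subset\Delta\) of at most \((1+4n^2/\sqrt\varepsilon)^n\) points with the following properties.

(i) For every positive \(p\in\Delta\) there is \(p^\circ\in G\) such that, for all \(w\in\Delta\),
\[
D(w\|p)\le(1+1/n)D(w\|p^\circ)+\varepsilon/n.
\]

(ii) For every \(w\in\Delta\), at most \((17n^2)^n\) points \(p^\circ\in G\) satisfy \(D(w\|p^\circ)\le\varepsilon\).

**Proof:** Let \(\delta=\sqrt\varepsilon/(4n^2)\). Round \(\sqrt{p_i}\) down to a multiple \(v_i\) of \(\delta\). Put \(\omega=\sum v_i^2\) and \(p_i^\circ=v_i^2/\omega\), and let \(G\) be the set of points so obtained. Since \(0\le p_i-v_i^2\le2\delta\sqrt{p_i}\),

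\[
0\le1-\omega\le2\delta\sqrt n\le\min\big(\sqrt\varepsilon,\ 1/(2n)\big).
\]

In particular \(\omega^{n+1}\ge1/4\), by Bernoulli's inequality.

(i) The ratios \(x_i=p_i^\circ/p_i\) lie in \([0,1/\omega]\). Under \(p\) they have mean one and variance at most \(\sum p_i(x_i-1/\omega)^2\le4n\delta^2/\omega^2\). Taylor's formula at \(x=1\) gives

\[
\sum p_i^\circ x_i^n=\sum p_ix_i^{n+1}\le1+2n^2(n+1)\delta^2\omega^{-(n+1)}\le1+\varepsilon.
\]

We may assume that \(D(w\|p^\circ)\) is finite. Jensen's inequality then gives

\[
n\sum w_i\ln x_i-D(w\|p^\circ)\le\ln\sum p_i^\circ x_i^n\le\varepsilon.
\]

Since \(D(w\|p)=D(w\|p^\circ)+\sum w_i\ln x_i\), this proves (i).

(ii) The standard inequality \(\sum(\sqrt{w_i}-\sqrt{p_i^\circ})^2\le D(w\|p^\circ)\) and the bound \(|v_i-\sqrt{p_i^\circ}|\le1-\omega\) show that \(|v_i-\sqrt{w_i}|\le2\sqrt\varepsilon\). This leaves at most \(16n^2+1\) values for each \(v_i\). Q.E.D.

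**Theorem 2:** For all \(n\ge2\) and \(\lambda>1\),

\[
\rho^{n-1}/19\ \le\ \Lambda(\lambda)\ \le\ M(n,\lambda)\ \le\ O(n^7)\,\rho^{n-1},
\]

with an absolute implied constant. Every \(\lambda\)-cover divides the open simplex into cells with disjoint interiors. Each cell is defined by monomial inequalities and lies in one region \(m_w\ge1/\lambda\).

**Proof:** If \(W\) is a \(\lambda\)-cover, then \(\sum_{w\in W}m_w(p)^K\ge\lambda^{-K}\) for every positive \(p\in\Delta\). Integrating against \(\pi_K\) gives \(|W|\ge S_K\lambda^{-K}\). With Lemma 1, this proves the lower bounds.

For \(\lambda>n\), the \(n\) unit vectors form a cover. Otherwise put \(\varepsilon'=\varepsilon(n-1)/(n+1)\). By (2),

\[
(\rho')^{n-1}\le e\,\rho^{n-1}. \tag{10}
\]

By Lemma 4(i), it suffices to cover \(G\) by sets \(G_w=\{p^\circ\in G:D(w\|p^\circ)\le\varepsilon'\}\). Apply Theorem 1 with \(\lambda'\) and rescale the probabilities. This gives the sets \(G_w\) weights of total at most \(10^6e\,n^5\rho^{n-1}\), such that the sets containing any given point have total weight at least one.

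Lovász [12] proved that, given such weights on sets of at most \(B\) points each, the greedy algorithm finds a cover using at most \(1+\ln B\) times the total weight. By Lemma 4(ii), \(\ln B=O(n\ln n)\). This proves the upper bound.

Take the cell of \(w\) to be the set where \(m_w\ge m_{w'}\) for all \(w'\in W\). Two distinct monomials of degree one cannot agree on an open subset of the simplex, so the interiors are disjoint. Q.E.D.

Branch and bound also requires that fine cells refine coarse ones. Intersecting unrelated subdivisions could multiply their sizes. The next theorem avoids this loss.

**Theorem 3:** Let \(n\ge\lambda_1>\dots>\lambda_L>1\). There is a rooted tree, with all leaves at depth \(L\), whose nodes carry cells as follows.

(i) The root carries the open simplex, and the cells of the successors of a node partition its cell.

(ii) Each node of depth \(j\ge1\) has a vector \(w\in\Delta\) such that \(m_w\ge1/\lambda_j\) on its cell.

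(iii) The number of nodes of depth \(j\ge1\) is at most \((nL)^{O(j)}\ln(2+1/\varepsilon_L)\,\rho_j^{\,n-1}\), with an absolute implied constant.

**Proof:** Put \(\varepsilon_j'=\varepsilon_j(n-1)/(n+1)\), and take the grid \(G\) of Lemma 4 for \(\lambda_L\). Say that a path with labels \(w_1,\dots,w_L\) *serves* \(p\in G\) if \(D(w_j\|p)\le\varepsilon_j'\) for every \(j\). We construct a tree in which every grid point is served.

*Chains and their weights.* Apply Lemma 3 to each \(\lambda_j'\), with \(b=2nL\) and \(h=1\). Call the resulting set of times \(T^j\). It has at most \(4b^2\) elements.

A *chain* of length \(j\) is a sequence \(\gamma=(c^1,\dots,c^j)\) of count vectors with \(|c^i|\in T^i\). Let \(c^*\) be its first member of largest sum. Arrange the indices counted by \(c^*\) in uniformly random order. Let \(H(\gamma)\) be the probability that, for every \(i\), the first \(|c^i|\) of them have count vector \(c^i\). We keep only chains with \(H(\gamma)>0\); their initial segments also have this property. Define

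\[
\nu(\gamma)=A\,s(c^*)\,(\lambda_j')^{-|c^*|}H(\gamma).
\]

For given sums \(|c^i|\) and given \(c^*\), the numbers \(H(\gamma)\) add up to one. Hence

\[
\sum_{\gamma\text{ of length }j}\nu(\gamma)\le A\,(4b^2)^j\Lambda(\lambda_j'). \tag{11}
\]

Fix \(p\in G\), and use a single sample \(\xi_1,\xi_2,\dots\) from \(p\) for all the tolerances. By Lemma 3, with probability at least \(1/2\), every \(T^j\) contains a time at which the function \(F\) for \(\lambda_j'\) lies in \([1/A,1]\). On this event, the counts at the first such time in each \(T^j\) form a chain of length \(L\).

Let \(\varphi(\gamma)\) be the probability that the event occurs and that this chain begins with \(\gamma\). Then \(\varphi(\emptyset)\ge1/2\). For chains shorter than \(L\), the value \(\varphi(\gamma)\) is the sum of \(\varphi\) over the one-step extensions of \(\gamma\).

Given its counts, a sample is in uniformly random order. Thus \(\varphi(\gamma)\le H(\gamma)\Pr[c(|c^*|)=c^*]\). If \(\varphi(\gamma)>0\), then \(F(c^*)\ge1/A\) for one of the tolerances \(\lambda_i'\ge\lambda_j'\). By (4), every nonempty chain therefore satisfies

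\[
\varphi(\gamma)\le\nu(\gamma). \tag{12}
\]

*A random tree.* The following construction does not depend on \(p\). For each chain \(\gamma\) of length one, give the root a Poisson number of successors of type \(\gamma\), with mean \(4L\nu(\gamma)\). For each node of type \(\gamma\) and each one-step extension \(\gamma'\), give that node a Poisson number of successors of type \(\gamma'\), with mean \(\nu(\gamma')/\nu(\gamma)\). All these choices are independent. A node of type \((c^1,\dots,c^j)\) receives the label \(c^j/|c^j|\).

The expected number of nodes of type \(\gamma\) is \(4L\nu(\gamma)\). Put \(Y_0=\varphi(\emptyset)\), and let \(Y_j\) be the sum of \(\varphi(\gamma)/(4L\nu(\gamma))\) over the nodes of depth \(j\). The additivity of \(\varphi\) makes \((Y_j)\) a martingale. By (12), its \(j\)-th increment has variance

\[
\sum_{\gamma\text{ of length }j}\frac{\varphi(\gamma)^2}{4L\nu(\gamma)}\le\frac{\varphi(\emptyset)}{4L}.
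\]

Chebyshev's inequality gives \(\Pr[Y_L=0]\le1/(4\varphi(\emptyset))\le1/2\). If \(Y_L>0\), some node of depth \(L\) has \(\varphi(\gamma)>0\), and by (4) the path to it serves \(p\).

*Serving every point.* Join \(I=\lceil\log_2(4|G|)\rceil\) independent copies of the tree at their roots. With probability at least \(3/4\), all grid points are served. With probability at least \(1/2\), no depth has more than \(2L\) times its expected number of nodes. Some outcome has both properties. By (11), it has at most

\[
8L^2I\,A\,(4b^2)^j\Lambda(\lambda_j')
\]

nodes of depth \(j\). Theorem 2, (10) and the bound on \(|G|\) now give (iii).

Assign each positive \(p\in\Delta\) to one path serving \(p^\circ\). The cell of a node consists of the points whose path passes through it, and nodes with empty cells are deleted. Then (i) is immediate, and (ii) follows from Lemma 4(i). Q.E.D.

## IV. TWO ALGORITHMS

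The first algorithm needs no preparation and stores only its best result. The second uses trees prepared in advance and never fails.

**Sampling Algorithm**

*Initiation:* Set \(v=+\infty\).

*Iteration:*

(i) For \(k=1,\dots,r\), draw \(w^k\) independently by the sampling rule for \(n_k\) terms.

(ii) Solve P\(_\lambda(w^1,\dots,w^r)\). If its value is less than \(v\), replace \(v\) by that value.

**Tree Algorithm**

Choose one tree for each reversed constraint, all for the same tolerances \(\lambda_1>\dots>\lambda_L\). They may come from Theorem 3 if \(\lambda_1\le\min_k n_k\). For \(L=1\) they may come from Theorem 2. A *node* of depth \(j\) is now an \(r\)-tuple of nodes of depth \(j\). Its value is that of P\(_{\lambda_j}(w^1,\dots,w^r)\), formed with their labels.

*Initiation:* Solve all nodes of depth one, and call them open.

*Iteration:*

(i) Select an open node of least value.

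(ii) If it has depth \(L\), return its value and stop.

(iii) Otherwise close it. Solve all \(r\)-tuples of successors of its components, and call them open.

**Remark 1:** In both algorithms, each reversed constraint contributes exactly one monomial inequality to a subprogram. The random exponents and the trees depend only on the numbers of terms and on the tolerances.

**Remark 2:** Suppose that the subprogram giving a \(\lambda\)-bound attains its value at \(t\). Then \(t\in C\), \(g_0(t)\le v(R)\), and \(g_k(t)\ge1/\lambda\) for \(k=1,\dots,r\).

## V. COMPLEXITY RESULTS

Recall that \(d=\sum_k(n_k-1)\).

**Theorem 4:** The following hold for every program (R).

(a) For \(0<\eta<1\), the sampling algorithm has a \(\lambda\)-bound with probability at least \(1-\eta\) after
\[
\Big\lceil\ln(1/\eta)\,\rho^d\prod_k10^6n_k^5\Big\rceil
\]
iterations.

(b) With the covers of Theorem 2, the tree algorithm returns a \(\lambda\)-bound after at most \(\rho^d\prod_kO(n_k^7)\) subprograms.

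(c) With the trees of Theorem 3, for every \(j\), the first selected node of depth \(j\) gives a \(\lambda_j\)-bound. The number of subprograms solved by then is at most
\[
\rho_j^{\,d}\prod_k\big[(n_kL)^{O(j)}\ln(2+1/\varepsilon_L)\big].
\]

**Proof:** The value of any program P\(_\lambda\) is at least \(v(R_\lambda)\). If (R) is infeasible, every such value is a \(\lambda\)-bound. Otherwise let \(t\) be feasible for (R), and put \(p^k=u^k(t)/g_k(t)\). By homogeneity, \(t\) is feasible for P\(_\lambda(w^1,\dots,w^r)\) whenever \(m_{w^k}(p^k)\ge1/\lambda\) for all \(k\).

(a) By Theorem 1, this happens in each iteration with probability at least \(\rho^{-d}\prod_k(10^6n_k^5)^{-1}\). Hence \(\Pr[v\le g_0(t)]\ge1-\eta\) at the end. Let \(g_0(t)\) decrease to \(v(R)\), and use continuity of probability.

(b), (c) At every stage, the cells of some open node contain \(p^1,\dots,p^r\). The selected value is therefore at most \(v(R)\). When a node of depth \(j\) is first selected, only nodes of depth at most \(j\) have been solved. Theorems 2 and 3 bound their number. Q.E.D.

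We now show that the factor \(\rho^d\) cannot be avoided by other branching rules or other convex relaxations.

Write \(x=\ln t\), and regard \(C\) as a convex set in these coordinates. A **black-box method** knows \(g_0,\dots,g_r\), but learns about \(C\) only through queries. A query is any extended-real-valued convex function \(f(x)\). The answer is \(\inf_Cf\), together with a minimizer if that value is finite and attained. The method must work whichever minimizer is supplied. Extra convex constraints can be included in \(f\), and auxiliary variables can be minimized out. The algorithms of [11] and those of Section IV are black-box methods.

**Theorem 5:** Fix \(\lambda>1\) and \(n_1,\dots,n_r\ge2\). Consider the programs with \(g_0\equiv1\) and \(g_k=\sum_{i=1}^{n_k}t_{ki}\), where \(C\) is given by finitely many monomial inequalities. Suppose that a black-box method, possibly adaptive and randomized, makes at most \(T\) queries and returns a \(\lambda\)-bound with probability at least \(2/3\) on each of these programs. Then

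\[
T\ge\frac{\rho^d}{3\cdot19^r}.
\]

**Proof:** Let \(\Lambda_k\) be \(\Lambda(\lambda)\) for \(n_k\) terms, attained at \(K_k\), and put \(\kappa=\sum K_k\). By Lemma 1, it suffices to prove \(T\ge\frac13\prod\Lambda_k\). At least one query is always needed, so we may assume \(\kappa>0\).

*An infeasible program.* Fix \(\eta>0\). For each \(w\), the supremum of \(m_w(p)\) over the open simplex is one. For positive \(p\), the value \(m_w(p)\) is continuous in \(w\). By compactness, there is a finite set \(P_k\) in the \(k\)-th open simplex such that every \(w\) has \(m_w(p)\ge e^{-\eta}\) for some \(p\in P_k\).

Let \(V\) be the finite set of points \(x\) with blocks \(x^k=\ln p^k-(\varepsilon+\eta)\mathbf 1\), where \(p^k\in P_k\). Let \(U\) be the polyhedral cone

\[
U=\Big\{x:\ x^k\le\theta_k\mathbf 1\text{ for all }k,\text{ for some }\theta\in\mathbb R^r\text{ with }\sum K_k\theta_k=0\Big\}.
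\]

Put \(C_0=\operatorname{conv}V+U\). The function \(\sum K_k\ln g_k(e^x)\) is convex, equals \(-\kappa(\varepsilon+\eta)\) on \(V\), and does not increase when a vector of \(U\) is added. So every point of \(C_0\) has \(g_k<1/\lambda\) for some \(k\). The only \(\lambda\)-bound for \(C_0\) is \(+\infty\).

*A feasible program.* Draw \(p^1,\dots,p^r\) independently from the laws \(\pi_{K_k}\) of Lemma 2. Put

\[
y=(\ln p^1,\dots,\ln p^r),\qquad C_y=\operatorname{conv}(V\cup\{y\})+U.
\]

The point \(y\) satisfies all reversed constraints, so the only \(\lambda\)-bound for \(C_y\) is \(1\). Both \(C_0\) and \(C_y\) are polyhedra, and hence are given by finitely many monomial inequalities in \(t\).

*One query.* Fix \(f\). The set

\[
N=\{x:\ f(x)<f(x')\text{ for all }x'\in C_0\}
\]

is convex and disjoint from \(C_0\). If it misses \(C_y\), then any correct answer for \(C_0\) is also correct for \(C_y\).

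Suppose that \(N\) is nonempty. By the separation theorem [15, Section 11], there is \(\alpha\ne0\) such that \(\alpha\cdot x\ge\beta\) on \(N\), where \(\beta=\sup_{C_0}\alpha\cdot x\) is finite. Thus \(\alpha\cdot x\le0\) on \(U\). This forces \(\alpha\ge0\), with block sums proportional to the \(K_k\). After scaling, \(\alpha^k=K_kw^k\), with each \(w^k\) in its simplex. The choice of the sets \(P_k\) gives

\[
\beta\ge\sum_kK_k\Big(\sum_iw_i^k\ln w_i^k-\varepsilon-2\eta\Big).
\]

If \(\alpha\cdot y<\beta\), then every point of \(C_y\setminus C_0\) has \(\alpha\cdot x<\beta\), and \(N\) misses \(C_y\). If \(\alpha\cdot y\ge\beta\), then

\[
\prod_km_{w^k}(p^k)^{K_k}\ge\lambda^{-\kappa}e^{-2\kappa\eta}.
\]

By Lemma 2 and Markov's inequality, this has probability at most \(\zeta=e^{2\kappa\eta}/\prod\Lambda_k\).

*The whole run.* Fix answers for \(C_0\), and give the same answers for \(C_y\) whenever they are correct. Once the random choices of the method are fixed, its queries on \(C_0\) do not depend on \(y\). The two runs therefore coincide except with probability at most \(T\zeta\).

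The output is \(+\infty\) with probability at least \(2/3\) on \(C_0\), and with probability at most \(1/3\) on \(C_y\). Hence \(T\zeta\ge1/3\). Let \(\eta\to0\). Q.E.D.

**Remark 3:** Known bounds on the variables, as assumed in [11], do not help if they are wide enough. Intersect both polyhedra with a fixed box that contains \(y\) with probability at least \(5/6\), and include that box as a constraint in every query. The proof then goes through with \(6\) in place of \(3\).

## VI. SPECIAL CASES

**1. Polynomially many subprograms.** By (1), \(\ln\rho\sim1/(e\lambda)\) as \(\lambda\to\infty\). Take one reversed constraint with \(n\) terms, and fix \(a>7\). By Theorems 4(b) and 5, the least tolerance that a black-box method can guarantee with \(n^a\) subprograms lies between

\[
(1-o(1))\frac{n}{e\,a\ln n}\qquad\text{and}\qquad(1+o(1))\frac{n}{e\,(a-7)\ln n}.
\]

Trying each term separately gives tolerance \(n\). Polynomial effort thus gains a factor of order \(\ln n\), and no more.

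**2. Deterministic generation of a cover.** Fix \(\lambda\) and let \(n\) grow. Put \(h=\lceil\sqrt n\rceil\), and arrange the terms in \(h\) blocks of \(h\), padded with zeros. By continuity, covers also serve vectors with zero entries.

Use a cover with \(\varepsilon'=\varepsilon(1-1/h)\) inside each block, and one with \(\varepsilon''=\varepsilon/h\) for the block sums. Substituting block monomials into an outer monomial gives a monomial \(m_w\), and the tolerances multiply. After discarding those that involve a padded term, we obtain a \(\lambda\)-cover. By Theorem 2 and (2), it has at most \(\rho^ne^{O(\sqrt n\ln n)}\) members.

The two small covers are found by the greedy algorithm. By Lemma 4 and the last sentence of Theorem 1, this takes \(e^{O(\sqrt n\ln n)}\) evaluations and comparisons of monomials. Thus the optimal exponential rate is also attained deterministically when the preparation is counted.

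**3. Linearizing a prototype constraint.** The conjugate of \(\ln\sum e^{x_i}\) is \(\sum w_i\ln w_i\) on \(\Delta\), and \(+\infty\) elsewhere. So every affine minorant of \(\ln\sum e^{x_i}\) lies below some \(\ln m_w(e^x)\). It follows that \(M(n,e^\varepsilon)\) is exactly the least number of affine functions whose maximum approximates \(\ln\sum e^{x_i}\) from below within \(\varepsilon\) on all of \(\mathbb R^n\). Theorem 2 therefore also gives, within a factor \(O(n^7)\), the size of the best uniform linearization by condensation [6] without auxiliary variables.

## VII. EXAMPLE

The table gives the cost \(\rho\) per reversed term at several tolerances.

| \(\lambda\) | 1.01 | 1.1 | 1.5 | 2 | 10 |
|---|---|---|---|---|---|
| \(\rho\) | 7.43 | 2.66 | 1.53 | 1.30 | 1.04 |

As \(\lambda\to1\), we have \(\rho\sim(2\varepsilon)^{-1/2}\). In fixed dimension this recovers the order \(\varepsilon^{-d/2}\), with no dependence on bounds for the variables.

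For \(\lambda=2\), one reversed constraint with \(n\) terms needs \((1.302\ldots)^n\) subprograms in the black-box worst case, up to a polynomial factor. The law \(q\) gives the values \(0,1,2,3\) probabilities of about \(0.768\), \(0.141\), \(0.052\) and \(0.022\). A typical sampled monomial therefore omits about three quarters of the terms. In contrast, the interpolating monomials used in the algorithms of [11] give every term a positive exponent.

## VIII. CONCLUSIONS

For a fixed number of reversed constraints, the black-box cost of reaching tolerance \(\lambda\) is \(\rho^d\), up to a factor that is polynomial in the number of terms and independent of \(\lambda\). One monomial per constraint, the form of subprogram chosen by Gochet and Smeers, is enough to attain it. For fixed tolerances, the same exponential rates are attained by a nested, non-overlapping subdivision.

These results have three limitations. First, the lower bound uses independent terms and possibly very many hidden prototype constraints. It does not apply to methods that exploit an explicit description of those constraints, and particular programs may be much easier. Second, the polynomial factors are crude and arise once for each reversed constraint, so the exact rate for very many short constraints at a fixed tolerance remains open. Third, the cells are in general not simplices, and those of Theorem 3 need not be convex. Whether simplicial cells can attain the rate \(\rho\) is also open.
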